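\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathcal{R}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\Cone}{\mathscr{C}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\wt}{\mathfrak{w}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\CMC}{\mathsf{C}_{MC}}
\newcommand{\CMix}{\mathsf{C}_{\mathrm{Mix}}}
\newcommand{\lmin}{\Lambda_{\min}}
\newcommand{\aRE}{\alpha_{RE}}
\newcommand{\oPhi}{\overline{\Phi}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

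\title{An Elementary Proof of Consistency for Robust Penalized Regression with Heavy Tailed Time Series.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halder and Michailidis gave finite sample error bounds for a weighted Huber estimator with an arbitrary norm penalty, when the data form a Markov chain or a $\beta$-mixing process. Their argument imports a concentration inequality for each type of dependence and then discretizes a cone.

We give a short proof that needs neither step. The gradient is bounded in Euclidean norm. The curvature is bounded in all directions at once by one recursion, based on the superadditivity of the smallest eigenvalue. Both probabilistic estimates are proved in full. We obtain the same error bounds with the same constants, and a smaller sample size under mixing. We also make explicit the conditions that the original proof uses but its statement omits or misprints, and show that the statement is false without them.
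\end{abstract}

\noindent\textbf{\textit{Keywords:}} Huber Loss, Heavy Tails, Mixing, Markov Chains, Smallest Eigenvalue

\section{Introduction}

Heavy tailed shocks in an autoregression affect the predictors as well as the responses, so a robust estimator has to limit the influence of both. Consider the stochastic regression
\begin{equation}\label{model}
y_t=x_t^\top\beta^*+\epsilon_t,\qquad t=1,\dots,n,
\end{equation}
where $x_t\in\R^p$ may depend on the earlier noise. Each coordinate of a vector autoregression (VAR) has this form. For independent data, Loh \cite{loh17,loh18} analysed the penalized Huber estimator with down-weighted predictors. Halder and Michailidis \cite[Proposition 4.1]{HM} extended the analysis to Markov chains and to $\beta$-mixing processes. Their result is the subject of this paper.

The proof in \cite{HM}, which is the only one we know, verifies a deviation condition and a restricted eigenvalue condition. For the latter, it controls one direction by Adamczak's inequality \cite{adamczak} in the Markov case. In the mixing case it uses a consequence \cite[Lemma 13]{wong} of the inequality of Merlev\`ede, Peligrad and Rio \cite{MPR11}. Both inequalities have long proofs. It then passes to all directions in a cone by a discretization, and transfers the bounds from a constrained problem to the unconstrained one.

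Other tools for dependent Gram matrices exist. The matrix Bernstein inequality of \cite{BMY} assumes geometric mixing and is itself technical. The lower tail bound of \cite[Theorem 4.3]{ziemann} uses a single level of blocking, so its sample size is multiplied by the block length. Our contributions are as follows.
\begin{enumerate}
\item We prove the result without nets, chaining, couplings or any quoted concentration inequality. Beyond basic facts, we use only the classical splitting of a Markov chain into independent blocks, which is already needed to define the constant in the statement.
\item One estimate, Proposition \ref{doubling}, gives the curvature in both regimes. Under mixing, it also removes the exponent $1/\gamma$ from the curvature factor in the sample size.
\item We identify the hypotheses under which the result is true (Remark \ref{reading} and Appendix \ref{counter}).
\end{enumerate}

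Several ingredients are borrowed. Proposition \ref{mart} is known \cite{pinelis}, and our proof combines Pinelis's hyperbolic cosine with Hoeffding's chord argument \cite{hoeffding}. The dyadic gaps in Proposition \ref{doubling} come from the Cantor set construction of \cite{MPR09}. Pairing subadditivity with a Chernoff bound is familiar from first passage percolation \cite{kesten}. The cone is that of \cite{negahban,banerjee}, and the martingale centering of the noise indicator follows \cite[Appendix C.2]{HM}. What we add is the observation that these ideas can be applied directly to the smallest eigenvalue, where the gaps cost nothing and a second moment bound starts the recursion.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B_2$ for its unit ball. Matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and the Frobenius norm $\|\cdot\|_F$. The smallest eigenvalue is $\lmin$, and $A\succeq B$ means that $A-B$ is positive semidefinite. The constants $K_0$ and $K$ are absolute, and we do not optimize them.

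\section{The Setting: Preliminaries.}

The estimator is any
\begin{equation}\label{est}
\hat\beta\in\operatorname*{argmin}_{\beta\in\R^p}\{\Ln(\beta)+\lambda_n\Rn(\beta)\},\qquad
\Ln(\beta)=\frac1n\sum_{t=1}^n\wt(x_t)\,\ell\bigl[\wt(x_t)(y_t-x_t^\top\beta)\bigr].
\end{equation}

\subsection{The Loss Function.}

As in \cite{HM}, the loss $\ell$ is convex, even and differentiable, with $|\ell'|\le\tau$ everywhere and $\ell''\ge\alpha_\sT>0$ on $(-\sT,\sT)$. For the Huber loss, $\sT=\tau$ and $\alpha_\sT=1$. The weight is of Mallows type: $0\le\wt\le1$ and $\|\wt(x)x\|\le b_M$.

\subsection{The Penalty.}

The penalty $\Rn$ is any norm. Put
\begin{gather*}
\Cone=\operatorname{cone}\{v:\Rn(v)/2+\Rn(\beta^*)-\Rn(\beta^*+v)\ge0\},\\
\Phi=\sup_{v\in\Cone\setminus\{0\}}\frac{\Rn(v)}{\|v\|},\qquad
\oPhi=\sup_{v\ne0}\frac{\|v\|}{\Rn(v)}.
\end{gather*}
If $\beta^*=0$, then $\Cone=\{0\}$ and we set $\Phi=0$. The Gaussian width of a set $A$ is $\E\sup_{v\in A}v^\top Z$, where $Z\sim N(0,I)$. We write $\omega$ for the width of $\{v:\Rn(v)\le1\}$ and $\omega_\Cone$ for the width of $\Cone\cap\mathbb B_2$. The proof uses no property of these two numbers.

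\subsection{Temporal Dependence: Two Concentration Inequalities.}

The first inequality is Azuma's bound for vectors.

\begin{proposition}\label{mart}
Let $d_1,\dots,d_n$ be martingale differences in a Euclidean space, with $\|d_t\|\le L$. Then, for all $s>0$,
\[
\Pb\bigl[\|d_1+\dots+d_n\|\ge Lns\bigr]\le2\exp(-ns^2/2).
\]
\end{proposition}

The second turns a variance bound into an exponential lower tail bound. Here $\beta_W(\cdot)$ denotes the mixing coefficients of $\{W_t\}$, recalled in Appendix \ref{dep}.

\begin{proposition}\label{doubling}
Let $\{W_t\}$ be a stationary sequence of positive semidefinite matrices with $\E W_1\succeq I$, and put $S_m=W_1+\dots+W_m$. Suppose that, for some $V\ge1$,
\[
\E\|S_m-\E S_m\|_F^2\le Vm\qquad\text{for all }m.
\]
Let $k\ge0$ and $g_1,\dots,g_k\ge0$ be integers with $\beta_W(g_j+1)\le\frac14\exp(-9\cdot2^j)$ for each $j$, and put $D=\sum_{j=1}^k2^{-j}g_j$. If $n\ge K_02^k(V+D)$, then
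\[
\Pb\bigl[\lmin(S_n)\le3n/4\bigr]\le\tfrac12\exp(-2^k).
\]
\end{proposition}

For an independent sequence, one takes every $g_j=0$.

\section{Why is No Discretization Necessary?}\label{why}

The weights bound the predictors in Euclidean norm. The terms of the gradient are therefore bounded vectors, and the terms of the weighted Gram matrix are bounded in Frobenius norm. Neither sum needs to be examined one direction at a time.

It may seem wasteful to bound the Gram matrix outside the cone, but the hypotheses of \cite{HM} already pay for it. Their curvature constant $\aRE$ is defined through an unrestricted eigenvalue, so taking a trace gives
\[
\kappa:=\frac{\alpha_\sT b_M^2}{2\aRE}\ge p.
\]
Their sample size is at least of order $\kappa^2$ whenever their probability bound is informative, and at this sample size a Frobenius norm estimate suffices. In particular, the result concerns $n\gtrsim p^2$, both in \cite{HM} and here.

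\section{The Main Result.}

Let $\F_t=\sigma\{x_{i+1},\epsilon_i:i\le t\}$. We assume the following.
\begin{enumerate}
\item \textbf{Stationarity.} The sequence $\{(x_t,\epsilon_t)\}$ is strictly stationary.
\item \textbf{Noise.} The conditional law of $\epsilon_t$ given $\F_{t-1}$ is symmetric.
\item \textbf{Dependence.} Let $\xi_t=(x_t,\epsilon_t)$. If the conditional law in Assumption 2 depends only on $x_t$, we may instead take $\xi_t=x_t$. One of the following holds (see Appendix \ref{dep}).
\begin{enumerate}
\item \textbf{Markov regime.} $\{\xi_t\}$ is a Markov chain satisfying minorization and drift conditions, with dependence factor $\CMC\ge1$.
\item \textbf{Mixing regime.} For some $\beta_{mix}>0$ and $\gamma_1\in(0,2)$, we have $\beta_\xi(g)\le2\exp(-\beta_{mix}g^{\gamma_1})$ for all $g\ge1$. We put $\gamma=(1/\gamma_1+1/2)^{-1}<1$.
\end{enumerate}
\end{enumerate}
The noise need not have a density or any moments. Fix a cut-off $a\in(0,\sT)$, the main choice being $a=\sT/2$, and any number $\aRE$ with
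\begin{equation}\label{alpha}
0<\aRE\le\tfrac12\alpha_\sT\,\lmin\Bigl(\E\bigl[\wt^3(x_1)\,x_1x_1^\top\,\ind(|\epsilon_1|\le a)\bigr]\Bigr).
\end{equation}
Set
\[
\kappa=\frac{\alpha_\sT b_M^2}{2\aRE},\qquad r=\frac{\sT-a}{b_M},\qquad \delta_n=\frac{3\lambda_n\Phi}{2\aRE}.
\]

\begin{proposition}[Consistency under temporal dependence]\label{main}
Suppose that Assumptions 1--3 hold. Let $u>0$, let $\lambda_n\ge2\oPhi b_M\tau\,\omega/\sqrt n$, and let
\begin{align}
n&\ge K\,\CMC^2\,\kappa^2u&&\text{in the Markov regime},\label{nMC}\\
n&\ge\CMix\,(\kappa^2u+u^{1/\gamma})&&\text{in the mixing regime},\label{nMix}
\end{align}
where $\CMix$ depends only on $\beta_{mix}$ and $\gamma_1$. Then, with probability at least $1-2e^{-2\omega^2}-2e^{-u}$, every solution of \eqref{est} satisfies $\min\{\|\hat\beta-\beta^*\|,r\}\le\delta_n$. If $\delta_n<r$, then on the same event
\begin{equation}\label{bounds}
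\|\hat\beta-\beta^*\|\le\frac{3\lambda_n\Phi}{2\aRE},\qquad
\Rn(\hat\beta-\beta^*)\le\frac{3\lambda_n\Phi^2}{2\aRE}.
\end{equation}
\end{proposition}

\begin{remark}[Recovering the bounds of \cite{HM}]\label{recover}
Take $a=\sT/2$ and $u=u_0:=\sT^2\omega_\Cone^2/(4b_M^2)$. The tuning level and the error bounds are those of \cite[Proposition 4.1]{HM}. The failure probability is specified in Appendix C of that paper. It is $2e^{-\omega^2}+2e^{-u_0}$ in the Markov regime, with $n$ in place of the factors $2$ under mixing. Ours is no larger.

Condition \eqref{nMC} becomes
\[
n\ge\frac{K\sT^2}{16}\cdot\CMC^2\,\frac{\alpha_\sT^2b_M^2\omega_\Cone^2}{\aRE^2}.
\]
This is their condition (17), whose derivation absorbs $\sT^2$ into the implied constant. The choice $u=\omega_\Cone^2/b_M^2$ gives (17) with an absolute constant.

For $u\le1/2$ nothing is claimed. For $u>1/2$ we have $\kappa^2u+u^{1/\gamma}\le2(4\kappa^2u)^{1/\gamma}$. Hence \eqref{nMix} follows from their condition (22), which, up to a constant depending on $\beta_{mix}$ and $\gamma_1$, is
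\[
n\gtrsim\Bigl[\max\Bigl\{1,\frac{b_M^4\alpha_\sT^2}{\aRE^2}\Bigr\}\frac{\sT^2}{b_M^2}\,\omega_\Cone^2\Bigr]^{1/\gamma}.
\]
\end{remark}

\begin{remark}[The hypotheses]\label{reading}
Our filtration is that of \cite{HM} once the noise is adapted to it, as their martingale argument requires. In three further places, their printed statement has to be read together with their proof. Appendix \ref{counter} shows that the literal reading is false in each case.
\begin{enumerate}
\item[(i)] The condition $\delta_n<r$, with $r=\sT/(2b_M)$, is missing from their statement. It is assumed in Step 3 of their Appendix C.1, where $n$ is taken large enough for it to hold.
\item[(ii)] Their Assumption 3 mentions only $\{x_t\}$. Their mixing argument uses the joint process, as their Remark 4.4 indicates. Their Markov argument uses noise that depends on the past only through $x_t$. Our Assumption 3 allows either option in either regime.
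\item[(iii)] Their formula (19) for $\aRE$ in the Markov regime has the cut-off $|\epsilon_1|\le\sqrt{\sT/2}$. The formula they derive bounds each of two \emph{factors} of $\epsilon_1$ by $\sqrt{\sT/2}$, and is covered by $a=\sT/2$ for every $\sT$ (Example \ref{var}). The printed formula is also covered when $\sT>1/2$, by taking $a=\sqrt{\sT/2}$. It fails when $\sT<1/2$.
\end{enumerate}
\end{remark}

\section{An Example.}

\begin{example}[Heteroskedastic VAR]\label{var}
Let $Z_t=B^\top Z_{t-1}+\Sigma(Z_{t-1})\eta_t$, where the $\eta_t$ are iid, symmetric and independent of the past. Suppose that $\{Z_t\}$ is stationary and satisfies minorization and drift conditions; see \cite[Section 5]{HM} for models of this kind. Regressing one coordinate of $Z_t$ on $x_t=Z_{t-1}$ gives \eqref{model}, and Assumptions 1, 2 and 3(a) hold with $\xi_t=x_t$.

If the spectral norm of $\Sigma(Z_0)$ and the norm $\|\eta_1\|$ are both at most $\sqrt{\sT/2}$, then $|\epsilon_1|\le\sT/2$. The constant $\aRE$ defined with this smaller event therefore satisfies \eqref{alpha} with $a=\sT/2$, provided it is positive. Under the conditions of Proposition \ref{main}, the bounds \eqref{bounds} hold for all columns of $B$ with probability at least $1-2pe^{-2\omega^2}-2pe^{-u}$.
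\end{example}

\section{Discussion}

The curvature estimate is one-sided and concerns positive matrices, so observations can be discarded freely. Under mixing we discard the gaps between blocks. For a Markov chain we discard the first regeneration block and the end of the path. A two-sided inequality must control these pieces too, which accounts for part of its length. The Euclidean bound on the weighted predictors is essential to our argument. A result for $p\gg n$ would need different weights or a different curvature constant, and we do not pursue it here.

\appendix

\section{Temporal Dependence Factors.}\label{dep}

\subsection{Mixing.}

\begin{definition}
For a stationary sequence $\{\xi_t\}$, the coefficient $\beta_\xi(g)$ is the total variation distance between the joint law of $X=(\xi_t)_{t\le0}$ and $Y=(\xi_t)_{t\ge g}$ and the product of their laws \cite{bradley}.
\end{definition}

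Thus, if $Y'$ is a copy of $Y$ independent of $X$, then
\begin{equation}\label{tv}
\E h(X,Y)\le\E h(X,Y')+\beta_\xi(g)\qquad\text{for all measurable }h\text{ with }0\le h\le1.
\end{equation}
Replacing $\xi_t$ by a function $f(\xi_t)$ does not increase the coefficients.

\subsection{Markov Chains.}

\begin{definition}
A chain with kernel $P$ satisfies the \emph{minorization} condition if there are a set $A$, a probability measure $\nu$ and $\delta>0$ such that $P(x,\cdot)\ge\delta\nu$ for $x\in A$, and $P(x,A)>0$ for all $x$. It satisfies the \emph{drift} condition if there are a function $H\ge1$ and $\rho<1$ such that $PH\le\rho H$ outside $A$ and $PH$ is bounded on $A$.
\end{definition}

Under these conditions, the splitting construction \cite{nummelin,athreya} cuts the stationary path $\xi_1,\xi_2,\dots$ into consecutive independent blocks, of lengths $T_1,T_2,\ldots\ge1$. The blocks after the first are identically distributed, and for bounded $f$,
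\begin{equation}\label{kac}
\E\sum_{t\in\text{block }2}f(\xi_t)=\E T_2\cdot\E f(\xi_1).
\end{equation}
See \cite[Theorem 17.3.1]{meyn} or \cite[Section 2.1]{AB}. As in \cite[Appendix B]{HM}, $\CMC$ is a bound on the $\psi_1$ norms of $T_1$ and $T_2$, which are finite by the drift condition. We use the Orlicz form of this norm, so $\E\exp(T_i/\CMC)\le2$. Expanding the exponential gives
\begin{equation}\label{mom}
1\le\E T_i\le\CMC,\qquad\E T_i^2\le2\CMC^2.
\end{equation}

\section{Proofs of Propositions.}

\subsection{Proof of Proposition \ref{mart}.}

Take $L=1$. The function $y\mapsto\cosh\sqrt y=\sum_iy^i/(2i)!$ is increasing and convex on $[0,\infty)$. For $z=s(d_1+\dots+d_{t-1})$,
\[
\|z+sd_t\|^2\le\|z\|^2+s^2+2s\langle z,d_t\rangle.
\]
The right side lies between $(\|z\|-s)^2$ and $(\|z\|+s)^2$, and its conditional mean given the past is their midpoint. Bounding the convex function by its chord gives
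\[
\E\bigl[\cosh\|z+sd_t\|\bigm|\text{past}\bigr]\le\tfrac12\bigl[\cosh(\|z\|-s)+\cosh(\|z\|+s)\bigr]=\cosh\|z\|\,\cosh s.
\]
Hence $\E\cosh\|s\sum_td_t\|\le(\cosh s)^n\le e^{ns^2/2}$. Markov's inequality and $\cosh(ns^2)\ge\frac12e^{ns^2}$ finish the proof. \qed

\subsection{Proof of Proposition \ref{doubling}.}

Let $m=\lfloor2^{-k}n-D\rfloor$. Since $D+1\le2^{-k}n/K_0$, we have $m\ge(1-1/K_0)2^{-k}n$. For $K_0\ge16$, this gives $m\ge(K_0-1)V$ and $n/m\le\frac{16}{15}2^k$. Define the nonincreasing function
\[
\phi(i)=\E\exp\bigl[-10\,\lmin(S_i)/m\bigr].
\]

\step{Step 1. One block.} We have $\lmin(S_m)\ge m-\|S_m-\E S_m\|_F$, and $e^{-y}\le e^{-10}+(10-y)_+$ for $y\ge0$. So, for $K_0$ large enough,
\[
\phi(m)\le e^{-10}+10\sqrt{V/m}\le\tfrac12e^{-9}.
\]

\step{Step 2. Doubling.} Dropping the $g$ middle terms of $S_{2i+g}$ gives
\[
\lmin(S_{2i+g})\ge\lmin(W_1+\dots+W_i)+\lmin(W_{i+g+1}+\dots+W_{2i+g}).
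\]
Both eigenvalues on the right are nonnegative, so \eqref{tv} and stationarity yield
\[
\phi(2i+g)\le\phi(i)^2+\beta_W(g+1).
\]
Put $n_0=m$ and $n_j=2n_{j-1}+g_j$. By induction, $\phi(n_j)\le\frac12\exp(-9\cdot2^j)$ for $0\le j\le k$. Since $n_k=2^k(m+D)\le n$, Markov's inequality gives
\[
\Pb\bigl[\lmin(S_n)\le3n/4\bigr]\le e^{7.5n/m}\phi(n)\le\tfrac12\exp(8\cdot2^k-9\cdot2^k).\qquad\qed
\]

\subsection{Proof of Proposition \ref{main}.}

We may assume $u>1/2$. Choose the integer $k\ge0$ with $u\le2^k<2u$, and write $\wt_t=\wt(x_t)$. Throughout, $K$ and $\CMix$ are taken large enough.

\step{Step 1. The gradient.} We have
\[
G:=\nabla\Ln(\beta^*)=-\frac1n\sum_{t=1}^n\wt_t^2\,\ell'(\wt_t\epsilon_t)\,x_t.
\]
The summands have norm at most $b_M\tau$. They are martingale differences, by Assumption 2 and because $\ell'$ is odd. By Proposition \ref{mart}, outside an event of probability $2e^{-2\omega^2}$,
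\begin{equation}\label{dev}
\|G\|<\lambda_n/\oPhi.
\end{equation}

\step{Step 2. The Gram matrix.} Let
\[
M_t=\frac{\alpha_\sT}{2\aRE}\,\wt_t^3\,x_tx_t^\top\,\ind(|\epsilon_t|\le a).
\]
Then $\E M_t\succeq I$ by \eqref{alpha}, and $\|M_t\|_F=\operatorname{tr}M_t\le\kappa$. In particular $\kappa\ge p\ge1$. We claim that, outside an event of probability $2e^{-u}$,
\begin{equation}\label{curv}
M_1+\dots+M_n\succeq\tfrac23\,nI.
\end{equation}

Put $W_t=M_t$ if $\xi_t=(x_t,\epsilon_t)$, and $W_t=\E[M_t\mid\F_{t-1}]$ if $\xi_t=x_t$. In both cases $W_t$ is a fixed function of $\xi_t$, with $W_t\succeq0$, $\E W_t\succeq I$ and $\|W_t\|_F\le\kappa$. The $M_t-W_t$ are martingale differences. Their Frobenius norm is at most $\kappa$, since only the indicator is being centered. By Proposition \ref{mart},
\[
\Pb\Bigl[\Bigl\|\sum_{t\le n}(M_t-W_t)\Bigr\|_F\ge0.02n\Bigr]\le2\exp\bigl(-0.0002\,n/\kappa^2\bigr)\le e^{-u}.
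\]
So \eqref{curv} follows once we show
\begin{equation}\label{goal}
\Pb\bigl[\lmin(W_1+\dots+W_n)<0.69n\bigr]\le e^{-u}.
\end{equation}

\step{Step 3. Proof of \eqref{goal} in the mixing regime.} Since $0\le\langle W_s,W_t\rangle\le\kappa^2$, inequality \eqref{tv} gives
\[
\E\langle W_s-\E W_s,\,W_t-\E W_t\rangle\le\kappa^2\beta_\xi(|s-t|)\qquad(s\ne t).
\]
The variance condition of Proposition \ref{doubling} thus holds with $V=\kappa^2\bigl(1+2\sum_{g\ge1}\beta_\xi(g)\bigr)$. Take $g_j=\lfloor(11\cdot2^j/\beta_{mix})^{1/\gamma}\rfloor$. As $\gamma\le\gamma_1$,
\[
\beta_W(g_j+1)\le2\exp(-11\cdot2^j)\le\tfrac14\exp(-9\cdot2^j).
\]
As $\gamma<1$, summing a geometric series shows that $2^kD\le c\,u^{1/\gamma}$, where $c$ depends only on $\beta_{mix}$ and $\gamma_1$. So \eqref{nMix} implies $n\ge K_02^k(V+D)$, and Proposition \ref{doubling} gives \eqref{goal}.

\step{Step 4. Proof of \eqref{goal} in the Markov regime.} Let $\mu=\E T_2$ and $N=\lceil0.92n/\mu\rceil$, and let $\mu U_j$ be the sum of the $W_t$ over block $j+1$. The $U_j$ are iid and positive semidefinite. By \eqref{kac} and \eqref{mom},
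\[
\E U_j\succeq I,\qquad\E\|U_j\|_F^2\le\kappa^2\,\E T_2^2/\mu^2\le V:=2\kappa^2\CMC^2/\mu.
\]
Here $V\ge1$, and \eqref{nMC} gives $N\ge K_02^kV$. Apply Proposition \ref{doubling} to $\{U_j\}$ with all $g_j=0$. Outside an event of probability $\frac12e^{-u}$,
\[
\lmin(\mu U_1+\dots+\mu U_N)\ge\tfrac34\mu N\ge0.69n.
\]

It remains to check that these blocks end by time $n$, that is, $\Theta:=T_1+\dots+T_{N+1}\le n$. By \eqref{mom} and \eqref{nMC},
\[
N+1\le\E\Theta\le0.92n+2\CMC\le0.96n.
\]
For $0\le s\le1$ and $y\ge0$, the power series gives $e^{sy}\le1+sy+s^2(e^y-1)$. Hence $\E\exp(sT_i/\CMC)\le\exp(s\,\E T_i/\CMC+s^2)$. By independence, with $s=0.02/\CMC$,
\[
\Pb[\Theta>n]\le\exp\bigl(-0.04\,sn/\CMC+ns^2\bigr)=\exp\bigl(-0.0004\,n/\CMC^2\bigr)\le\tfrac12e^{-u}.
\]
When $\Theta\le n$, we have $W_1+\dots+W_n\succeq\mu U_1+\dots+\mu U_N$. This proves \eqref{goal}.

\step{Step 5. The error bounds.} Assume \eqref{dev} and \eqref{curv}, and suppose that $v=\hat\beta-\beta^*\ne0$. Put $h_t=\wt_tx_t^\top v$ and $\theta=\min\{1,r/\|v\|\}$. Then
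\[
\langle\nabla\Ln(\hat\beta)-G,v\rangle=\frac1n\sum_{t=1}^n\wt_th_t\bigl[\ell'(\wt_t\epsilon_t)-\ell'(\wt_t\epsilon_t-h_t)\bigr].
\]
Since $\ell'$ is nondecreasing, every term is nonnegative, and no term increases when $h_t$ is replaced by $\theta h_t$ inside $\ell'$. We have $|\theta h_t|\le b_Mr=\sT-a$. So if $|\epsilon_t|\le a$, both arguments of $\ell'$ then lie in $[-\sT,\sT]$, and the term is at least $\alpha_\sT\theta\,\wt_th_t^2$. By \eqref{curv}, the whole expression is at least $\frac43\aRE\theta\|v\|^2$.

Optimality of $\hat\beta$ gives $\langle\nabla\Ln(\hat\beta),v\rangle\le\lambda_n[\Rn(\beta^*)-\Rn(\hat\beta)]$. Therefore
\begin{equation}\label{basic}
\tfrac43\aRE\,\|v\|\min\{\|v\|,r\}\le\|G\|\,\|v\|+\lambda_n\bigl[\Rn(\beta^*)-\Rn(\hat\beta)\bigr].
\end{equation}
If $\beta^*=0$, the right side is negative by \eqref{dev}, which is impossible. So $\beta^*\ne0$. As $-\beta^*\in\Cone$, we get $\Phi\ge1/\oPhi$, and hence $\|G\|\le\lambda_n\Phi$.

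The bracket in \eqref{basic} is at most $\Rn(v)\le\Phi\|v\|$ if $v\in\Cone$, and less than $-\Rn(v)/2$ otherwise. In both cases the right side is at most $2\lambda_n\Phi\|v\|$, so $\min\{\|v\|,r\}\le\delta_n$.

Now let $\delta_n<r$, so that $\|v\|\le\delta_n$. If $v\in\Cone$, then $\Rn(v)\le\Phi\delta_n$. If not, \eqref{basic} gives
\[
\tfrac12\lambda_n\Rn(v)\le\lambda_n\Phi\|v\|-\tfrac43\aRE\|v\|^2\le\frac{3\lambda_n^2\Phi^2}{16\aRE},
\]
so $\Rn(v)\le\Phi\delta_n/4$. This proves \eqref{bounds}. \qed

\section{Counterexamples to the Literal Statement.}\label{counter}

These examples support Remark \ref{reading} and are not used in the proof. In each of them, $\Rn$ is the $\ell_1$ norm, $\ell$ is the Huber loss with $\tau=\sT$, the $x_t$ are iid with $\|x_t\|\le1=b_M$, and $\wt(x_t)=1$. We take $\lambda_n=2\sT\omega/\sqrt n$ and $\beta^*=L\mathbf e$, where $\mathbf e=(1,\dots,1)^\top$ and $L\ge1$. The cone contains the negative orthant, so $\omega$ and $\omega_\Cone$ tend to infinity with $p$. The failure bound $2e^{-\omega^2}+2e^{-u_0}$ thus tends to zero.

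\step{(i) Without $\delta_n<r$.} Let $\sT=2$, and let the noise be iid $N(0,1)$, independent of the predictors. Let $x_t$ be uniform on an orthonormal basis containing $\mathbf e/\sqrt p$. Then $\aRE$ is of order $1/p$ and $\omega_\Cone^2\le p$. So $n=Ap^3$ satisfies the Markov sample size condition for a large constant $A$. As $\delta_n$ does not depend on $L$, we may choose $L>\delta_n$.

If $\|\hat\beta-\beta^*\|<L$, all coordinates of $\hat\beta$ are positive, so $\nabla\Ln(\hat\beta)=-\lambda_n\mathbf e$. Taking the inner product with $\mathbf e/\sqrt p$ gives $\lambda_n\sqrt p\le2J/n$, where $J$ counts the $t\le n$ with $x_t=\mathbf e/\sqrt p$. Since $\E J=n/p$, this event has probability at most $\sqrt A/(2\omega)$, which tends to zero.

\step{(ii) With a dependence condition on the predictors only.} Let $\sT=2$, and let $x_t$ be uniform on $\mathbb B_2$. Let $\epsilon_t=\sigma_t\eta_t$, where $\eta_t$ is a fixed function of $x_{t+1}$ with law $N(0,1)$. Put $\sigma_t=M$ if the first coordinate of $x_t+\dots+x_{t-m}$ is positive, and $\sigma_t=1$ otherwise. Assumptions 1 and 2 hold, and by symmetry one value of $\aRE$ satisfies \eqref{alpha} with $a=1$ for all $m$ and $M$.

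Fix $n$ large enough for the sample size condition and for $\delta_n<1$. As $m,M\to\infty$, with probability at least $1/2-o(1)$ we have $|\epsilon_t|>3$ for all $t\le n$. The objective in \eqref{est} is then affine on the unit ball around $\beta^*$, so some solution has error at least $1$.

\step{(iii) With the cut-off $\sqrt{\sT/2}$ and $\sT<1/2$.} Choose $a_0$ with $\sT<a_0<\sqrt{\sT/2}$, and let $x_t$ be as in (ii). Independently, let the noise be iid with law $\frac12N(a_0,s^2)+\frac12N(-a_0,s^2)$. As $s\to0$, the value of $\aRE$ in \cite[(19)]{HM} stays bounded away from zero.

Fix $n$ large enough for the sample size condition and for $\delta_n<(a_0-\sT)/2$. As $s\to0$, with probability tending to one the objective is affine on the ball of radius $(a_0-\sT)/2$ around $\beta^*$. Some solution then has error larger than $\delta_n$.

\end{document}
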